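# The Ranking Error of Multi-Population Aware MMD: Sharp Worst-Case Exponents in the Population Limit

Claude

*Autonomous unpublished manuscript*

## Abstract

MMD-MP (Zhang et al., 2024) trains a deep kernel to detect machine-generated texts after deleting the machine–machine term from the maximum mean discrepancy (MMD). We determine how far its single-sentence detector can be from the best possible one. We work with unlimited training and reference data and an unrestricted feature map, and we assume that the best attainable value $\delta$ of $1-\mathrm{AUROC}$ is small.

In any feature dimension $D\ge9$, with regularizer $\lambda\le\sqrt\delta$, every near-optimal kernel has error $O(\delta^{2/3})$. For each fixed $D$, an example matches this up to a power of $\log(1/\delta)$. For Gaussian deep kernels of unlimited dimension and $\lambda=\sqrt\delta$, the error improves to $O(\delta^{3/4})$. A second example forces error $\delta^{3/4+o(1)}$ in all dimensions at once. Both examples contain point masses, and both apply to every regularizer and every sufficiently near-optimal kernel. Thus the error of MMD-MP can exceed the optimum by an unbounded factor. Under a mild condition on point masses, which both examples satisfy, a modified unregularized objective attains the optimal error in the limit, still without the machine–machine term.

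## 1 Introduction

Large language models write sentences that are hard to tell from human ones, and a detector usually faces several such models at once. Zhang et al. (2024) observed that the deep kernel MMD of Liu et al. (2020), called MMD-D, trains poorly when the machine-generated texts (MGTs) come from several populations. Their method, MMD-MP, deletes the term that compares two MGTs. To test one sentence, it measures the average similarity of that sentence to a reference set of human-written texts (HWTs). The resulting detector achieves a high area under the ROC curve (AUROC) in their experiments.

*However*, their theory does not say how well the trained kernel detects. Their main theorem shows that the empirical objective converges uniformly to a population objective, and they leave a theoretical explanation of the method's success to future work. General limits on MGT detection bound the AUROC of the best detector (Sadasivan et al., 2023), but do not say whether a given training method approaches it.

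In this paper, we compare the *ranking error* $1-\mathrm{AUROC}$ of MMD-MP with its least possible value $\delta$. Our starting point is an identity. It shows that the objective does not become indifferent to the similarity between MGTs when the machine–machine term is deleted. Instead, it *penalizes* that similarity wherever human and machine texts overlap. The penalty can make it profitable to discard a whole population, including the HWTs that resemble it. How much is lost depends on how much room the feature space offers.

| Feature dimension | Error on every problem | Error on some problem, for all $\lambda\ge0$ |
|---|---|---|
| Fixed $D\ge 9$ | $O(\delta^{2/3})$ if $\lambda\le\sqrt\delta$ | $\ge c_D\,\delta^{2/3}\log^{-(D+1)/6}(1/\delta)$ |
| Unlimited (Gaussian deep kernels) | $O(\delta^{3/4})$ if $\lambda=\sqrt\delta$ | $\ge\delta^{3/4}e^{-O(\sqrt{\log(1/\delta)})}$ |

*Table 1: Ranking error of near-optimal kernels for the population objective, with an unrestricted feature map and small $\delta$.*

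Our contributions, all in this population setting, are as follows.

1) We decompose the MMD-MP objective exactly into a least-squares fit of the optimal score and a repulsion between MGTs.

2) We prove the four bounds in Table 1, which determine the worst-case exponents $2/3$ and $3/4$. The upper bounds do not depend on the number of machine populations.

3) We show that the loss in our examples is caused by the training objective. With the same kernels and detection rule, a modified objective approaches the error $\delta$, under a mild condition on point masses.

## 2 Preliminaries and Motivations

### 2.1 Preliminaries

**Distributions.** We identify a sentence with its frozen feature vector in a Borel set $\mathcal X\subset\mathbb R^d$. Let $P$ be the HWT distribution and $Q$ the mixture of all MGT populations. Let $X\sim P$ and $Y\sim Q$ be independent. We write $Pg=\int g\,dP$, $\|g\|_P$ for the $L^2(P)$ norm, and $[x]$ for the unit mass at $x$.

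**Deep kernels.** The family $\mathcal K_D$ used by Zhang et al. (2024) consists of
$$k(x,y)=\big[(1-\epsilon)\kappa(x,y)+\epsilon\big]q(x,y),\qquad \kappa(x,y)=e^{-\|\phi(x)-\phi(y)\|^2},\quad q(x,y)=e^{-\|x-y\|^2/\sigma_q^2}.$$
We allow every Borel map $\phi:\mathcal X\to\mathbb R^D$, every $\epsilon\in[0,1]$ and every $\sigma_q\in(0,\infty]$. The *Gaussian deep kernels* $k=\kappa$ form a subfamily $\mathcal G_D$. The unions over all finite $D$ are $\mathcal K_\infty$ and $\mathcal G_\infty$.

**The MMD-MP objective.** For a symmetric Borel function $k:\mathcal X^2\to[0,1]$, put
$$u(x)=\int k(x,y)\,dP(y),\qquad v(x)=\int k(x,y)\,dQ(y),\qquad w=u-v,$$
and let $a=Pu$ and $b=Qu=Pv$. The multi-population proxy of Zhang et al. is $M$, and the asymptotic variance in their Proposition 1 is $4S$, where
$$M=a-2b=Pw-Qu\le1,\qquad S=\operatorname{Var}_Pw+\operatorname{Var}_Qu.$$
We write their regularizer as $4\lambda$, so their population objective is $M/(2\sqrt{S+\lambda})$. Its supremum is positive in all our theorems about it. Maximizing it therefore means minimizing
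$$F(k)=\frac{S+\lambda}{M^2},\qquad\text{with }F(k)=\infty\text{ if }M\le0.$$

**Single-instance detection (SID).** As the reference set grows, their Algorithm 3 gives a sentence $y$ the score $a-2u(y)+1$. It thus ranks sentences by $u$, with ranking error
$$R(k)=1-\mathrm{AUROC}=\Pr[u(X)<u(Y)]+\tfrac12\Pr[u(X)=u(Y)].$$

**The optimal score.** Let $\nu=P+Q$ and $f=dP/d\nu\in[0,1]$. For a pair of points, let $f_-\le f_+$ be their two values of $f$. Ranking by $f$ minimizes the error over all scores (Clémençon et al., 2008). The minimum is the *Bayes ranking error*
$$\delta=\tfrac12\iint f_-(1-f_+)\,d\nu\,d\nu. \tag{1}$$
We also use the overlap measure $\mu=f(1-f)\nu=fQ$ and its total mass $\eta$. If $P\ne Q$, then $\eta<1/2$.

### 2.2 The MMD-MP Objective Controls the Ranking Error

The variable $w(X)-u(Y)$ has mean $M$ and variance $S$, and it is at most $u(X)-u(Y)$. When $M>0$, Cantelli's inequality therefore gives
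$$R(k)\le \frac{S}{S+M^2}\le F(k). \tag{2}$$

The unregularized MMD-D objective gives no such control. Take $P=\frac12[-\frac14]+\frac12[\frac14]$, $Q=[0]$ and $k(x,y)=e^{-(x-y)^2}$. The MMD is positive and its asymptotic variance is zero, so that objective is infinite. Yet $u(\pm\frac14)<0.89<u(0)$, so $R(k)=1$. Zhang et al. (2024, Appendix G) describe this enveloping effect informally for another variant of their objective.

Bound (2) cannot give our exponents. We will see that $F\ge\eta$, and $\eta$ can be of order $\sqrt\delta$.

### 2.3 Optimization Mechanism of MMD-MP

**Proposition 1** (Decomposition of the objective). *Let $P\ne Q$. Let $u\ge w$ be bounded Borel functions, with $v=u-w$, $M=Pw-Qu>0$ and $S$ as above. Put $\theta=(1-2\eta)/M$. Then*
$$\frac S{M^2}=\frac{\eta}{1-2\eta}+\frac{\mathcal E}{(1-2\eta)^2},\qquad \mathcal E=\operatorname{Var}_P(\theta w-f)+\operatorname{Var}_Q(\theta u-f)+2\theta\int v\,d\mu .$$

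The case $v=0$ is the link between signal-to-noise ratio and squared loss shown by Kübler et al. (2022). The additional term is
$$\int v\,d\mu=\iint f(y)\,k(y,y')\,dQ(y)\,dQ(y').$$
It pushes MGTs away from *each other*, with a weight that grows as they look more human. Since $M\le1$, every kernel satisfies
$$F\ge\eta+\lambda+\mathcal E\qquad\text{and}\qquad F\ge\eta+\lambda+2\int v\,d\mu. \tag{3}$$

## 3 Main Results

### 3.1 Problem Definition

**Problem Definition.** *Call $k\in\mathcal K$ $\xi$-optimal in a family $\mathcal K$ if $F(k)\le\inf_{\mathcal K}F+\xi$. Given the Bayes ranking error $\delta$, how large can $R(k)$ be for a $\xi$-optimal kernel when $\xi$ is small?*

We use near-optimal kernels because the infimum need not be attained. Our conclusions pass to every subfamily with the same infimum. For example, we may require $0<\epsilon<1$ and $\sigma_q<\infty$ in $\mathcal K_D$.

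### 3.2 Ranking Error of MMD-MP

**Theorem 1** (Upper bounds). *There are absolute constants $C,\delta_0>0$ such that the following hold for all $P,Q$ with $0<\delta\le\delta_0$.*

*(a) Let $9\le D\le\infty$ and $0\le\lambda\le\sqrt\delta$. Every $\delta$-optimal kernel in $\mathcal K_D$, or in $\mathcal G_D$, satisfies $R(k)\le C\delta^{2/3}$.*

*(b) Let $\lambda=\sqrt\delta$. Every $\delta^2$-optimal kernel in $\mathcal G_\infty$ satisfies $R(k)\le C\delta^{3/4}$.*

Neither exponent can be improved, whatever the regularizer.

**Theorem 2** (Lower bounds).

*(a) For every finite $D\ge1$ there is $c_D>0$ such that, for all sufficiently small $\delta>0$, some $P,Q$ on $\mathbb R^2$ have Bayes ranking error $\delta$ and the following property. For every $\lambda\ge0$, every $\delta^7$-optimal kernel in $\mathcal K_D$, or in $\mathcal G_D$, satisfies*
$$R(k)\ge c_D\,\delta^{2/3}\log^{-(D+1)/6}(1/\delta).$$

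*(b) There is an absolute constant $C$ such that, for all sufficiently small $\delta>0$, some $P,Q$ on $\mathbb R^2$ have Bayes ranking error $\delta$ and the following property. For every $\lambda\ge0$ and every family $\mathcal G_1\subset\mathcal K\subset\mathcal K_\infty$, every $\delta^7$-optimal kernel in $\mathcal K$ satisfies*
$$R(k)\ge\delta^{3/4}e^{-C\sqrt{\log(1/\delta)}}.$$

**Remark 1.** *An objective is already called inconsistent for AUROC if some optimizing sequence ranks suboptimally (Gao & Zhou, 2015). In Theorem 2, every optimizing sequence does, by a factor that tends to infinity as $\delta\to0$. Estimating or optimizing the objective more accurately cannot close this gap.*

### 3.3 A Consistent Objective for SID

Proposition 1 suggests removing $v$ from the objective. Define
$$\widetilde F(k)=\frac{\operatorname{Var}_Pu+\operatorname{Var}_Qu}{(a-b)^2},\qquad\text{with }\widetilde F(k)=\infty\text{ if }a\le b.$$
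This is the witness criterion of Kübler et al. (2022), applied to the SID score. Like MMD-MP, it never evaluates the kernel on two MGTs. What needs proof is that the SID score can approach the optimal witness.

**Proposition 2** (Consistency). *Let $P\ne Q$. Suppose that either every atom of $P$ has mass below $1/2$, or some point has $P$-mass above $1/2$ and $Q$-mass zero. If $D\ge2$ and $k$ minimizes $\widetilde F$ over $\mathcal K_D$ or $\mathcal G_D$ to within $\xi$, then $R(k)\le\delta+3\sqrt\xi$.*

All proofs are in Appendix A.

## 4 Hard Instances

Let $I=[-1,1]\times\{0\}$, with uniform distribution $\ell$. Let $o=(0,0)$, $g=(0,1)$, $h=(0,2)$ and $\mathcal X=I\cup\{g,h\}$. For small $\gamma>0$, define
$$P=p[h]+\beta[g]+\pi\ell+\tau[o],\qquad Q=\beta[g]+\gamma\ell+(1-\beta-\gamma)[o], \tag{4}$$
where $\pi=\gamma t$, $\tau=\gamma t^2$ and $p=1-\beta-\pi-\tau$. Most HWTs lie at $h$. The MGTs consist of a repetitive population at $o$, a diverse population on $I$, and an ambiguous population at $g$. With $\zeta=\gamma^{20}$ and $L=\sqrt{\log(1/\zeta)}$, the parameters are as follows.

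- **Instance (a):** $\beta=0$ and $t=\gamma/\big(K(2L+1)^{D+1}\big)$, for a large absolute constant $K$.
- **Instance (b):** $\beta=\gamma^2$ and $t=\beta e^{-4L-4}/64$.

The optimal order is $h$, $g$, $I\setminus\{o\}$, $o$, which gives
$$\delta=\tfrac12\beta^2+\pi\big(\beta+\tfrac12\gamma\big)+\tfrac12\tau(1+\beta+\gamma)\asymp\beta^2+\gamma^2t. \tag{5}$$
Appendix A.4 proves that near-optimal kernels rank at least half of $I$ below $o$, so that $R(k)\ge\pi/4$. We give the informal reasons here.

**Crowding in fixed dimension.** Giving the diverse population its correct score, about $t$, lowers $F$ by about $\pi t$. To receive that score, its features must lie fairly near $\phi(h)$. In fixed dimension they then lie near each other, which costs about $\pi\gamma$, up to logarithms. When $t$ is slightly below $\gamma$, the objective prefers to scatter most of the population. The error is then about $\gamma^2$, while $\delta\approx\gamma^3$.

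**Interference in any dimension.** Extra dimensions remove the crowding. However, $\phi(g)$ must stay near $\phi(h)$, so a sentence near $h$ is also near $g$. This costs about $\beta\gamma t$, against a gain of $\gamma t^2$. When $t$ is slightly below $\beta=\gamma^2$, the population is scattered again. The error is then about $\gamma^3$, while $\delta\approx\gamma^4$.

## 5 Conclusion

In the population limit, with an unrestricted feature map and a suitable regularizer, the worst-case ranking error of MMD-MP is $\delta^{2/3+o(1)}$ in each fixed dimension $D\ge9$. For Gaussian deep kernels of unlimited dimension, it is $\delta^{3/4+o(1)}$. The gap to $\delta$ comes from a repulsion between MGTs in the objective. Removing that repulsion closes the gap under the condition of Proposition 2.

## References

- S. Agarwal. Surrogate regret bounds for bipartite ranking via strongly proper losses. *JMLR*, 2014.
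- P. Assouad. Plongements lipschitziens dans $\mathbb R^n$. *Bull. Soc. Math. France*, 1983.
- S. Clémençon, G. Lugosi, N. Vayatis. Ranking and empirical minimization of U-statistics. *Ann. Statist.*, 2008.
- W. Gao, Z.-H. Zhou. On the consistency of AUC pairwise optimization. *IJCAI*, 2015. arXiv:1208.0645.
- A. Gretton, K. Borgwardt, M. Rasch, B. Schölkopf, A. Smola. A kernel two-sample test. *JMLR*, 2012.
- J. Kübler, V. Stimper, S. Buchholz, K. Muandet, B. Schölkopf. AutoML two-sample test. *NeurIPS*, 2022.
- G. Lanckriet, L. El Ghaoui, C. Bhattacharyya, M. Jordan. A robust minimax approach to classification. *JMLR*, 2002.
- R. Leman, B. Bozkurt, S. Tanji, A. Gretton, H. Zenati. Doubly robust deep kernel tests for structured outcomes. arXiv:2610.37227, 2026.
- F. Liu, W. Xu, J. Lu, G. Zhang, A. Gretton, D. Sutherland. Learning deep kernels for non-parametric two-sample tests. *ICML*, 2020.
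- V. Sadasivan, A. Kumar, S. Balasubramanian, W. Wang, S. Feizi. Can AI-generated text be reliably detected? arXiv:2303.11156, 2023.
- S. Zhang, Y. Song, J. Yang, Y. Li, B. Han, M. Tan. Detecting machine-generated texts by multi-population aware optimization for maximum mean discrepancy. *ICLR*, 2024.
- H. Zhou, J. Zhu, Y. Yang, C. Shi. Detecting LLM-generated text with performance guarantees. arXiv:2601.06586, 2026.

# Appendix

## A Theoretical Analysis

Throughout, $C$ and the constants in $O(\cdot)$ are absolute and may change from line to line. In A.2–A.4, $\delta$ and $\gamma$ are sufficiently small. A *limit kernel* of a family $\mathcal K$ is a pointwise limit of a sequence in $\mathcal K$. By bounded convergence, every limit kernel $k'$ satisfies $F(k')\ge\inf_{\mathcal K}F$. Quantities attached to $k'$ or $k_0$ carry the same prime or subscript.

### A.1 Proof of Proposition 1

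We have $Pf=\int f^2d\nu=1-\eta$ and $Qf=\eta$. Hence
$$\operatorname{Var}_Pf+\operatorname{Var}_Qf=(1-\eta)-(1-\eta)^2-\eta^2=\eta(1-2\eta).$$
By the choice of $\theta$, the numbers $P(\theta w-f)$ and $Q(\theta u-f)$ have a common value $c$. Put
$$e_1=\theta w-f-c,\qquad e_2=\theta u-f-c. \tag{6}$$
Since $Pe_1=Qe_2=0$,
$$\operatorname{Cov}_P(f,e_1)+\operatorname{Cov}_Q(f,e_2)=P[(f-1)e_1]+Q[fe_2]=\int(e_2-e_1)\,d\mu=\theta\int v\,d\mu.$$
Expanding the two variances gives $\theta^2S=\eta(1-2\eta)+\mathcal E$, which is the claim. ∎

### A.2 Proof of Theorem 1(a)

We first record some consequences of (1). The density of $(X,Y)$ with respect to $\nu\otimes\nu$ is $\rho(x,y)=f(x)(1-f(y))$. Call a pair $(x,y)$ *clear* if $\rho(x,y)>8\rho(y,x)$.

**Lemma 1.**

*(i) Each of $\eta^2$, $\iint f_-\,dQ\,dQ$ and $P\{x\}Q\{x\}$, for any $x$, is at most $2\delta$.*

*(ii) For $0\le t\le\frac12$, both $P(f\le t)$ and $Q(1-f\le t)$ are at most $2\sqrt{\delta t}$.*

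*(iii) $(X,Y)$ is clear with probability at least $1-16\delta$. A clear pair has $f(x)-f(y)\ge\rho(x,y)/2$. If also $f(x)\le\frac12$, then $f(y)\le f(x)/4$. If also $f(y)\ge\frac12$, then $1-f(x)\le(1-f(y))/4$.*

*Proof.* (i) Each quantity is an integral against $\nu\otimes\nu$ whose integrand is at most $f_-(1-f_+)$.

(ii) If $f_+\le t$, then $f_-f_+\le2t\,f_-(1-f_+)$. Integration gives $P(f\le t)^2\le4t\delta$. The other bound is symmetric.

(iii) On pairs that are not clear, $\rho(x,y)\le8f_-(1-f_+)$, which gives the probability bound. The remaining claims follow from the definition and the identity $f(x)-f(y)=\rho(x,y)-\rho(y,x)$. ∎

We next construct a good kernel. To obtain $u\approx f$, we place $x$ at squared distance $\log(1/f(x))$ from the origin. To limit the repulsion, we send different values of $f$ in different directions. The following lemma is a one-sided variant, with prescribed norms, of the snowflake embeddings of Assouad (1983).

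**Lemma 2.** *There is a Borel map $z:[0,\infty)\to\mathbb R^9$ with $\|z(s)\|^2=s$ and $\|z(s)-z(s')\|^2\ge\frac35|s-s'|$.*

*Proof.* Identify the base-16 digits with the sixteen unit vectors $\{\pm\frac12\}^4$. For $r\in[0,1)$ with digits $c_1,c_2,\dots$, put
$$\chi(r)=\frac34\sum_{i\ge2}4^{-(i-2)}c_i,\qquad \omega(r)=\frac1{\sqrt2}\Big(c_1,\ \chi(r),\ \sqrt{1-\|\chi(r)\|^2}\Big).$$
Then $\|\chi\|\le1$ and $\|\omega\|=1$. Suppose that $r,r'$ first differ at digit $i$. If $i=1$, then $\|\omega(r)-\omega(r')\|^2\ge\frac12$. If $i\ge2$, some coordinate of $\chi(r)-\chi(r')$ has absolute value at least $\frac34(1-\frac13)4^{-(i-2)}$, while $|r-r'|\le16^{-(i-1)}$. In both cases,
$$\|\omega(r)-\omega(r')\|^2\ge\min\{\tfrac12,\,2|r-r'|\}. \tag{7}$$

Set $z(0)=0$ and $z(s)=\sqrt s\,\omega(r)$, where $r$ is the fractional part of $\log_{16}s$. The claim is immediate if $s=0$. For $s'=16^ys>0$ with $y\ge0$, dividing the claim by $\sqrt{ss'}$ turns it into
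$$\|\omega(r)-\omega(r')\|^2\ge\psi(y):=2-\tfrac25\big(4^y+4^{1-y}\big).$$
The function $\psi$ is concave and symmetric about $\frac12$, with $\psi(0)=0$, $\psi(\frac12)=\frac25$ and $\psi'(0)=\frac65\log4<2$. For $y\ge1$ it is nonpositive. For $y<1$ we have $|r-r'|\in\{y,1-y\}$, so $\psi(y)\le\min\{\frac25,2|r-r'|\}$ and (7) applies. ∎

**Lemma 3.** *If $\lambda\le\sqrt\delta$, then $\inf_{\mathcal G_9}F\le\eta+\lambda+C\delta$.*

*Proof.* Let $k$ be the limit kernel obtained from $\phi_n=z(\min\{\log(1/f),n\})$. Pairs with $f_+=0$ have weight zero in every integral below. On all other pairs, Lemma 2 gives $k\le(f_-/f_+)^{3/5}$.

*The fit.* We claim that
$$(k-f_-f_+)^2f_+\le Cf_-(1-f_+). \tag{8}$$
If $f_-=0$, both sides vanish. If $f_+\le\frac12$, then $k$ and $f_-f_+$ are both at most $\sqrt{f_-/f_+}$, and (8) follows. Otherwise put $s=\log(1/f_+)$ and $s'=\log(1/f_-)$, so that $s\le2(1-f_+)\le1$. Since $k=f_-f_+e^{2\langle z(s),z(s')\rangle}$ and $|e^x-1|\le|x|e^{|x|}$,
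$$(k-f_-f_+)^2\le4sf_-\cdot s'e^{4\sqrt{s'}-s'}\le Cf_-(1-f_+).$$

By Jensen's inequality, both $\|u-(1-\eta)f\|_\nu^2$ and $\|v-\eta f\|_P^2$ are at most $\iint(k-f_-f_+)^2f_+\,d\nu\,d\nu$. By (8) and (1), this is at most $C\delta$. As $\eta^2\le2\delta$, we get $\|u-f\|_\nu+\|v\|_P\le C\sqrt\delta$. Hence $M$ and $\theta$ are both $1+O(\sqrt\delta)$, and the two variances in $\mathcal E$ are $O(\delta)$.

*The repulsion.* For $j\ge0$, let $B_j=\{2^{-j-1}<f\le2^{-j}\}$ and $m_j=2^{-j/2}Q(B_j)$. Lemma 1(i) gives $\sum_jm_j^2\le4\delta$. For $x\in B_i$ and $y\in B_j$,
$$f(x)k(x,y)\le2^{1-i-3|i-j|/5}\le2^{1-|i-j|/10}\,2^{-(i+j)/2}.$$
Therefore
$$\int v\,d\mu\le2\sum_{i,j}2^{-|i-j|/10}m_im_j\le C\sum_jm_j^2\le C\delta.$$

Thus $\mathcal E=O(\delta)$. Also $\eta/(1-2\eta)=\eta+O(\delta)$ and $\lambda/M^2=\lambda+O(\delta)$. Proposition 1 completes the proof. ∎

**Proof of Theorem 1(a).** By Lemma 3 and (3), a $\delta$-optimal kernel has $\mathcal E\le C\delta$. With $e_1,e_2$ from (6), put $e=fe_1+(1-f)e_2$. Then
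$$\theta u=f+c+e+\theta fv,\qquad \|e\|_\nu^2\le\|e_1\|_P^2+\|e_2\|_Q^2\le\mathcal E.$$

Let $t=\delta^{1/3}$. By Lemma 1, outside an event of probability at most $16\delta+4\sqrt{\delta t}$, the pair $(X,Y)$ is clear, $f(X)>t$ and $1-f(Y)>t$. These last two numbers then sum to more than $1$, so $\rho=\rho(X,Y)\ge t/2$. If also $u(X)\le u(Y)$, then
$$\rho/2\le f(X)-f(Y)\le|e(X)|+|e(Y)|+\theta f(Y)v(Y).$$
One of the three terms on the right is at least $\rho/6$.

If it is the first, then $\rho\le36e(X)^2/\rho\le72e(X)^2/t$. Since $\rho$ is the density of $(X,Y)$ and $\nu(\mathcal X)=2$, this event has probability at most $144\mathcal E/t$. The second term is handled in the same way. For the third, Markov's inequality gives
$$Q(\theta fv\ge t/12)\le\frac{12\theta}{t}\int v\,d\mu\le\frac{6\mathcal E}t.$$
Altogether, $R(k)\le16\delta+4\sqrt{\delta t}+C\delta/t\le C\delta^{2/3}$. ∎

### A.3 Proof of Theorem 1(b)

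Here $\delta=\lambda^2$, and $k$ is $\lambda^4$-optimal in $\mathcal G_\infty$. The idea is that spare dimensions let us correct a set of wrong scores with little effect on the other points.

**Step 1: global estimates.** Lemma 3 gives $F\le\eta+\lambda+C\lambda^2\le C\lambda$. Since $S/M^2\ge\eta$ and $M\le1$, it follows that
$$1-M=(1-a)+2b\le C\lambda,\qquad S\le\eta+C\lambda^2. \tag{9}$$
Let $T=P[(1-w)^2]+Q[u^2]$. Expanding it in two ways gives
$$T=S+(1-a+b)^2+b^2=\eta+\int\Psi\,d\nu,\qquad \Psi=(u-f)^2+f\big[2(1-u)v+v^2\big]. \tag{10}$$
Both terms of $\Psi$ are nonnegative, so
$$\|u-f\|_\nu\le C\lambda. \tag{11}$$
Lemma 1(i) also shows that
$$\nu\{x\}\le2\sqrt\lambda\quad\text{whenever }\lambda\le f(x)\le1-\lambda. \tag{12}$$

**Step 2: local modifications.** For a Borel map $\alpha:\mathcal X\to(0,1]$, *damping by $\alpha$* multiplies a kernel by $\alpha(x)\alpha(y)$ off the diagonal. This turns a member of $\mathcal G_\infty$ into a limit kernel. Indeed, take increasingly fine finite Borel partitions that eventually separate any two points. Append to $\phi(x)$ the basis vector indexed by the cell of $x$, scaled by $\sqrt{\log(1/\alpha(x))}$.

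Suppose that a limit kernel $k'$, a set $E$ and a number $0\le m\le3\lambda$ satisfy
$$|u'-u|\le m\ \text{ and }\ v'\le v+m\quad\text{off }E,\qquad \int_E|u'-u|\,d\nu\le2m. \tag{13}$$
We claim that
$$\int_E(\Psi-\Psi')\,d\nu\le C\lambda m+\lambda^4. \tag{14}$$

By (13), $|a'-a|+|b'-b|\le4m$, so $M'>0$. Since $F'\ge F-\lambda^4$,
$$S'-S\ge F\,(M'^2-M^2)-\lambda^4\ge-C\lambda m-\lambda^4.$$
By (9) and the first expression in (10), $T'-T\ge-C\lambda m-\lambda^4$ as well. Off $E$ we have
$$\Psi'-\Psi\le2m|u-f|+m^2+f\big[2m(1-u)+4mv+3m^2\big].$$
By (9) and (11), the right side has $\nu$-integral at most $C\lambda m$. This proves (14).

Below, $K\ge8$ is a large absolute constant. The constants $C$ in Steps 3 and 4 do not depend on it.

**Step 3: few scores are too low.** Let
$$E_1=\{K\lambda<f\le\tfrac12,\ u<f/2\},\qquad m=P(E_1)\le2\eta\le3\lambda.$$
By (9), some $x_0$ has $1-u(x_0)+v(x_0)\le C\lambda$. Move the features of all points of $E_1$ to $\phi(x_0)$. Then damp by $\alpha=f$ on $E_1$ and $\alpha=1$ elsewhere.

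For $x\in E_1$, the new kernel is $f(x)k(x_0,y)$ if $y\notin E_1$, and $f(x)f(y)$ if $y\in E_1\setminus\{x\}$. Since $\int_{E_1}f\,dQ\le m$, for $x\in E_1$ we have
$$f(x)\big(u(x_0)-m\big)\le u'(x)\le f(x)\big(1+\nu\{x\}\big),\qquad v'(x)\le v(x_0)+m+Q\{x\}.$$
By (12), $|u'-f|\le f/4$ on $E_1$, so $u'\ge u$ there. As $Q\{x\}\le v(x)$, we also have $v'\le v+C\lambda$ on $E_1$.

Conditions (13) hold with $E=E_1$, and on $E_1$
$$\Psi-\Psi'\ge\tfrac3{16}f^2-C\lambda f\ge\big(\tfrac3{16}K-C\big)\lambda f.$$
For large $K$, (14) gives $\lambda m\le\lambda^4$. Thus $P(E_1)\le\lambda^3$.

**Step 4: few scores are too high.** Let
$$E_2=\{K\lambda<1-f\le\tfrac12,\ 1-u<(1-f)/2\},\qquad\sigma=1/\log(1/\lambda).$$
On $E_2$ we have $u-f>(1-f)/2$. By (11), the part of $E_2$ where $1-f>\sigma/3$ has $\nu$-measure at most $C\lambda^2/\sigma^2\le C\lambda^{3/2}$. Let $E$ be the rest of $E_2$.

We first show that $v\le C\lambda$ on $E$. For $y\in E$ we have $1-u(y)<\sigma/6$. Two applications of Markov's inequality under $P$ give a point $x_1$ with $k(y,x_1)\ge1-\sigma/2$ and $v(x_1)\le3b$. Then $\|\phi(y)-\phi(x_1)\|^2\le\sigma$. The inequality $\|\mathbf a+\mathbf b\|^2\ge(1-\sigma)\|\mathbf a\|^2-\|\mathbf b\|^2/\sigma$ now gives $k(y,\cdot)\le e\,k(x_1,\cdot)^{1-\sigma}$. By Jensen's inequality,
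$$v(y)\le e(3b)^{1-\sigma}\le C\lambda.$$

Now damp $k$ by $\alpha=1-\lambda$ on $E$ and $\alpha=1$ elsewhere, and put $m=\lambda\nu(E)$. Then $v'\le v$. On $E$, by (12),
$$\lambda/2\le\lambda\big(u(x)-P\{x\}\big)\le u(x)-u'(x)\le2\lambda\le u(x)-f(x).$$
Conditions (13) hold, and on $E$
$$\Psi-\Psi'\ge(u-u')(u-f)-2(u-u')v\ge(K/4-C)\lambda^2.$$
For large $K$, (14) gives $\nu(E)\le\lambda^2$. Thus $Q(E_2)\le C\lambda^{3/2}$.

**Step 5: the ranking error.** By Lemma 1 and Steps 3–4, outside an event of probability $C\lambda^{3/2}$ the pair $(X,Y)$ is clear and
$$f(X)>K\lambda,\quad 1-f(Y)>K\lambda,\quad X\notin E_1,\quad Y\notin E_2.$$
Suppose also that $u(X)\le u(Y)$, and write $r=|u-f|$. There are three cases.

- If $f(X)\le\frac12$, then $u(Y)\ge f(X)/2$ and $f(Y)\le f(X)/4$. Hence $f(X)\le\min\{4r(Y),\frac12\}$. By Lemma 1(ii) and (11), this has probability at most $4\sqrt\delta\,\mathbb E\sqrt{r(Y)}\le C\lambda^{3/2}$.
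- If $f(Y)\ge\frac12$, then symmetrically $1-f(Y)\le\min\{4r(X),\frac12\}$. This has probability at most $C\lambda^{3/2}$.
- Otherwise $\rho(X,Y)>\frac14$, so $r(X)+r(Y)\ge\frac18$. By (11), this has probability at most $C\lambda^2$.

Therefore $R(k)\le C\lambda^{3/2}=C\delta^{3/4}$. ∎

### A.4 Proof of Theorem 2

We first turn a comparison of two kernels into a linear inequality.

**Lemma 4.** *Let $k_0,k$ be symmetric $[0,1]$-valued functions with $M_0,M>0$ and $F\le F_0+\xi$. Put $\Delta=k-k_0$ and*
$$A=Pw_0-w_0+F_0M_0,\qquad B=u_0-Qu_0+F_0M_0.$$
*Then $A(x)+B(y)=M_0-w_0(x)+u_0(y)+2F_0M_0$, and*
$$\iint\Delta(x,y)\big[A(x)+B(y)\big]\,dP(x)\,dQ(y)-\iint\Delta(x,y)A(x)\,dP(x)\,dP(y)\le\frac\xi2. \tag{15}$$

*Proof.* The first claim follows from $M_0=Pw_0-Qu_0$. The left side of (15) equals $Q[B(u-u_0)]-P[A(w-w_0)]$, which is
$$\operatorname{Cov}_P(w_0,w-w_0)+\operatorname{Cov}_Q(u_0,u-u_0)-F_0M_0(M-M_0). \tag{16}$$
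As $F_0M_0^2=S_0+\lambda$, this equals $\operatorname{Cov}_P(w_0,w)+\operatorname{Cov}_Q(u_0,u)+\lambda-F_0M_0M$. By Cauchy–Schwarz, it is at most $M_0M(\sqrt{F_0F}-F_0)\le\xi/2$. ∎

Now take $P,Q$ from (4). For small $\gamma$, instance (a) has $\gamma^2\le t\le\gamma$, and instance (b) has $\gamma^3\le t\le\beta$. In both, $\beta^2\le\pi$, $\tau\ge\gamma^7$ and $\delta^7\le\zeta$.

It suffices to show that every $\zeta$-optimal kernel $k$ has $R(k)\ge\pi/4$. Indeed, (5) gives
$$\pi\asymp\delta^{2/3}(t/\gamma)^{1/3}\ \text{ in (a)},\qquad \pi\asymp\delta^{3/4}e^{-4L}\ \text{ in (b)},$$
and $L\asymp\sqrt{\log(1/\delta)}$. Every small $\delta$ occurs, by continuity in $\gamma$. Fix such a kernel $k$.

**Step 1: a criterion for misranking.** Write $k=k_1+\epsilon q$, where $k_1=(1-\epsilon)\kappa q$. For $x\in I$, put
$$r(x)=k_1(x,h)+\beta k_1(x,g)+\int k_1(x,y)\,d\ell(y).$$
Each of $q(x,h)$, $q(x,g)$ and $\int q(x,y)\,d\ell(y)$ is maximized over $I$ at $x=o$. Hence
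$$u(o)-u(x)\ge\tau\big(1-k(x,o)\big)-r(x).$$
Since $Q\{o\}\ge\frac12$, we obtain $R(k)\ge\pi/4$ as soon as
$$\ell\big\{x:\ k(x,o)\le\tfrac12,\ r(x)<\tau/2\big\}\ge\tfrac12. \tag{17}$$

Define
$$H=\int_Ik(h,y)\,dQ(y),\qquad G=\iint_{x\ne h,\ y\in I,\ x\ne y}k(x,y)\,dP(x)\,dQ(y).$$
We have $\int r\,d\ell\le(H+G)/\gamma+G/(\pi\gamma)$ and $\int k(x,o)\,d\ell(x)\le2G/\pi$. By Markov's inequality, (17) holds whenever
$$H+G\le\gamma^{15}. \tag{18}$$

**Step 2: comparison with a kernel that scatters $I$.** For $s\in[0,1]$, consider the function that equals $1$ on the diagonal, $s$ on the pair $\{h,g\}$, and $0$ elsewhere. It is a limit kernel of $\mathcal G_1$: take $\phi_n(h)=0$, $\phi_n(g)=-\min\{\sqrt{\log(1/s)},n\}$ and $\phi_n(x)=n(2+x_1)$ on $I$. For this kernel,
$$w(h)=p,\qquad w(g)=ps,\qquad u(g)=ps+\beta,\qquad u(o)=\tau,\qquad w(o)=\tau-Q\{o\},$$
and $u=w=0$ on $I\setminus\{o\}$. Therefore $M=p^2-\beta^2+O(\tau)$ does not depend on $s$, and
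$$S=\beta\big[(1-s)^2+s^2\big]+O(\pi).$$

Let $k_0$ be the kernel given by the $s$ that minimizes $S$. If $\beta=0$, then $s$ is irrelevant and we take $s=\frac12$. In either instance,
$$s=\tfrac12+O(\sqrt\gamma),\qquad S_0=\beta/2+O(\pi),\qquad M_0-p=-\beta+O(\pi).$$
Hence $\beta/2+\lambda-C\pi\le F_0M_0\le1+2\lambda$. The functions in Lemma 4 therefore satisfy
$$A(h)+B(y)\ge2\lambda-C\pi,\qquad A(x)+B(y)\ge\tfrac13+2\lambda\ \ (x\ne h),\qquad A\le3+2\lambda.$$

Apply (15) with $\xi=\zeta$. By (16), the pair $\{h,g\}$ contributes $\frac12(k(h,g)-s)\,dS/ds=0$. Every other pair of distinct points meets $I$ and has $\Delta=k\ge0$.

Since $P\le tQ$ on $I$ and $\Delta$ is symmetric, these pairs contribute at most $2t(3+2\lambda)(pH+G)$ to the second integral in (15). In the first integral, we may drop the nonnegative contribution of $x\in I$, $y=g$. We obtain
$$(\lambda-7t)\,pH+\tfrac14G\le\zeta/2. \tag{19}$$

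If $\lambda\ge8t$, then (19) implies (18), and both parts of the theorem follow. Assume from now on that $\lambda<8t$.

The measures $P$ and $Q$ are within $O(\gamma)$ of $[h]$ and $[o]$ in total variation. So our kernel $k$ has $w(x)=k(x,h)-k(x,o)+O(\gamma)$ and $M=1-2k(h,o)+O(\gamma)$. This gives
$$w(h)=\tfrac{1+M}2+O(\gamma),\qquad w(o)=-\tfrac{1+M}2+O(\gamma),\qquad w(g)\le k(h,g)+O(\gamma). \tag{20}$$

**Step 3: instance (b).** Here $F\le F_0+\zeta=\beta/2+o(\beta)$. If $k(h,g)\le\frac18$, then (20) gives $w(h)-w(g)\ge0.8M$. In that case $F\ge\operatorname{Var}_P(w)/M^2\ge0.64\,p\beta$, a contradiction. Thus $k(h,g)>\frac18$.

Let $\vartheta=e^{-4L-4}$. We claim that
$$k(g,y)\ge\vartheta\big(k(h,y)-\zeta\big)\qquad\text{for all }y\in I. \tag{21}$$
Note that $q(g,y)\ge q(h,y)$. If $\epsilon\ge\frac1{16}$, then $k(g,y)\ge k(h,y)/16$, which suffices.

Otherwise $\kappa(h,g)>\frac1{16}$, so $\|\phi(h)-\phi(g)\|\le2$. If $\kappa(h,y)\ge\zeta$, then $\|\phi(h)-\phi(y)\|\le L$, and the triangle inequality gives $\kappa(g,y)\ge\vartheta\kappa(h,y)$. Hence $\kappa(g,y)\ge\vartheta(\kappa(h,y)-\zeta)$ for every $y$, and (21) follows.

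Since $\beta\vartheta=64t$, (21) gives $G\ge64t(H-\zeta)$. Together with (19),
$$tH+\tfrac18G\le-7tH+\tfrac14G+8t\zeta\le\zeta.$$
This implies (18) and proves part (b).

**Step 4: instance (a), most of $I$ is far from $h$ and $o$.** Now $\beta=0$. We have $S_0\le P[(p-w_0)^2]+Q[u_0^2]\le\pi+5\tau$ and $M_0\ge1-C\pi$. As $\lambda<8t$, this gives
$$F\le F_0+\zeta\le\pi+\lambda+C\tau. \tag{22}$$
Also $\mu\ge\frac\pi{1+t}\ell$, so $\eta\ge\pi-\tau$. By (3), $\int v\,d\mu\le C\tau$, and hence $\int v\,d\ell\le Ct$. In particular,
$$\iint k\,d\ell\,d\ell\le\frac{C}{K(2L+1)^{D+1}},\qquad \int k(x,o)\,d\ell(x)\le Ct. \tag{23}$$

Let $N$ be the set of $x\in I$ at which $(\kappa q)(x,h)>\zeta$ or $(\kappa q)(x,o)>\zeta$. It contains $o$. The map $\Phi(x)=(\phi(x),x_1/\sigma_q)\in\mathbb R^{D+1}$ sends $N$ into two balls of radius $L$. Each of these is covered by at most $(2L+1)^{D+1}$ unit balls.

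On $I\times I$ we have $k\ge\kappa q=e^{-\|\Phi(x)-\Phi(y)\|^2}$, which is at least $e^{-4}$ for two points sent to the same unit ball. By Cauchy–Schwarz,
$$\iint k\,d\ell\,d\ell\ge\frac{e^{-4}\,\ell(N)^2}{2(2L+1)^{D+1}}.$$
For large $K$, (23) forces $\ell(N)\le\frac14$.

**Step 5: instance (a), the far points are scattered.** Let $Z=I\setminus N$. Replace $\phi(x)$ by $(n(2+x_1),0,\dots,0)$ for $x\in Z$, keep all other parameters, and let $n\to\infty$. This gives a limit kernel $k'=k-\Delta$ of the same family. Here $\Delta=k_1$ on pairs of distinct points that meet $Z$, and $\Delta=0$ elsewhere. On pairs that contain $h$ or $o$, we have $\Delta\le\zeta$. Put $\bar\Delta(x)=\int\Delta(x,y)\,d\ell(y)$.

By (20), $S\ge p\tau(w(h)-w(o))^2\ge\tau/2$. By (22), $S/M^2\le2\pi$. So $M\ge\sqrt t/2$. Moreover,
$$M-M'\le(\pi^2-2\pi\gamma)\int\bar\Delta\,d\ell+\zeta\le\zeta.$$
Hence $M'\ge3t$ and $F'M'=(S'+\lambda)/M'\le1/t$.

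Apply Lemma 4 with $k'$ in place of $k_0$ and $\xi=\zeta$. Now $|A|,|B|\le2/t$, so pairs that contain $h$ or $o$ contribute at most $6\zeta/t$ to (15) in absolute value. By the symmetry of $\Delta$, the other pairs contribute
$$\pi\gamma\int\bar\Delta\,(A+B-tA)\,d\ell.$$
We have $A+B=M'+v'+2F'M'$ and $tA\le2t+F'M'$, so $A+B-tA\ge t$. Therefore
$$\int\bar\Delta\,d\ell\le\frac{7\zeta}{\gamma^2t^3}\le7\gamma^{12}.$$

On $Z$ we have $r\le\zeta+\bar\Delta$, and $\ell(Z)\ge\frac34$. Markov's inequality, applied to the last display and to the second bound in (23), gives (17). This proves part (a). ∎

### A.5 Proof of Proposition 2

Apply Proposition 1 to the functions $u$ and $w:=u$. With $e=\theta u-f-c$, it gives
$$\widetilde F=\frac\eta{1-2\eta}+\frac{\|e\|_\nu^2}{(1-2\eta)^2}.$$
We show that the infimum over $\mathcal G_2$ equals $\eta/(1-2\eta)$.

First choose $r\ge0$ such that no atom of $P_r=\sqrt{r+1-f}\,P$ carries more than half of its mass. If $f=1$ holds $P$-almost everywhere, take $r=0$, so that $P_r=0$. If all atoms of $P$ have mass below $\frac12$, any large $r$ works. In the remaining case, the heavy atom has $f=1$. Its share of $P_r$ is $0$ at $r=0$ and exceeds $\frac12$ for large $r$, so it equals $\frac12$ for some $r$.

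Embed $\mathcal X$ in $\mathbb R$ by a Borel injection, and split it into the points below, at and above a median of $P_r$. Each part carries at most half of the mass, so the three masses are the sides of a possibly degenerate triangle. Hence there is a map $\omega$ into the unit circle, constant on each part, with $\int\omega\,dP_r=0$.

Put $\psi=\sqrt{r+1-f}\,\omega$, so that $P\psi=0$, and take $\phi=\sqrt s\,\psi$. As $s\downarrow0$, uniformly in $x$,
$$\frac{u(x)-1}s\longrightarrow-\|\psi(x)\|^2-P\|\psi\|^2=f(x)-\text{const}.$$
Since $\widetilde F$ is invariant under increasing affine maps of $u$, it tends to $\eta/(1-2\eta)$.

A $\xi$-optimal kernel therefore has $\|e\|_\nu^2\le\xi$. On any pair that $u$ ties or orders against $f$, we have $f_+-f_-\le|e(x)|+|e(y)|$. Hence
$$R(k)-\delta\le\tfrac12\iint\big(|e(x)|+|e(y)|\big)\,d\nu\,d\nu\le2\sqrt2\,\|e\|_\nu\le3\sqrt\xi. \qquad∎$$

## B Related Work

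### B.1 MGT Detection

The objective and detection rule studied here are due to Zhang et al. (2024). Sadasivan et al. (2023) bound the AUROC of every detector in terms of total variation. In our notation, that is a lower bound on $\delta$, whereas we study the gap between $\delta$ and a trained detector. Zhou et al. (2026) train a token-level detector with a $t$-statistic objective, motivated by an asymptotic lower bound on its true negative rate. Their objective has the same form as $\widetilde F^{-1/2}$. We know of no earlier upper or lower bound on the ranking error of MMD-MP.

### B.2 Two-sample Test

Gretton et al. (2012) develop the MMD test, and Liu et al. (2020) introduce the kernel family and the MMD-D training method. The uniform bounds of Liu et al. and Zhang et al. concern the estimation of the objective. So does the faster bound of Leman et al. (2026) for a related criterion. Our lower bounds hold when the objective is known exactly.

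The closest technical work is Kübler et al. (2022), who show that $f$ maximizes the signal-to-noise ratio of a witness function. Proposition 1 adds the repulsion term to that relation. Its interaction with the geometry of Gaussian kernels produces our exponents.

### B.3 Bipartite Ranking

Formula (1) and the last inequality in A.5 are standard (Clémençon et al., 2008; Agarwal, 2014). Reading a signal-to-noise ratio as an error bound, as in (2), follows the minimax probability machine (Lanckriet et al., 2002). Gao & Zhou (2015) study the AUROC consistency of pairwise losses that depend on the score alone. The MMD-MP objective also depends on the second embedding $v$, so their results do not apply to it.

## C Discussions and Future Directions

Our results are worst-case statements about the population objective and the sentence-level score. They do not address finite reference sets, the dynamics of training or paragraph-level tests, and we have run no experiments. In particular, Proposition 2 concerns an unregularized objective, and its finite-sample behavior remains to be studied.

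The hard instances use point masses, which model groups of sentences with identical frozen features. The small human mass at $o$ turns a near-tie into a strict misranking for every near-optimal kernel. We do not claim the same lower bounds for atomless distributions. We have also not optimized constants. At the value $D=300$ used by Zhang et al., Theorem 2(a) overtakes Theorem 2(b) only for extremely small $\delta$.

Two cases remain open. For $D\le8$, the exponent $2/3$ cannot be exceeded, but we have not shown that it is attained. For $\mathcal K_\infty$, where $\epsilon$ and $\sigma_q$ are also trained, our results place the best exponent between $2/3$ and $3/4$.
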